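\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\begin{document}
\title{Robust estimation of the generalized log-gamma model under rank-preserving contamination}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The quantile $\tau$ estimator fits a generalized log-gamma distribution by a high breakdown regression on the Q-Q plot. We ask what can be estimated under the contamination for which such a regression is suited, one that moves some observations but changes no ranks. We prove that the estimator remains $n^{1/2}$-consistent, with or without censoring, when any fixed fraction below one half of the plotted points is moved. No asymptotically linear estimator and no fully efficient estimator has this property, for any positive fraction. We also find the minimax rate for the shape $\lambda$ when the intact observations outnumber the moved ones by only $k$. The rate changes form at the Weibull model. Over $|\lambda|\le1$, consistent estimation is possible if and only if $k/(n^2\log n)^{1/3}\to\infty$. Over $|\lambda|\le L$ with $L>1$, the critical exponent of $k$ is $2L^2/(2L^2+1)$. Finally, we give an $n^{1/2}$-consistent estimator for accelerated failure time regression.
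\end{abstract}

\section{Introduction}
The generalized log-gamma (GLG) family (Prentice, 1974) embeds the lognormal and Weibull lifetime models in a single family with a shape parameter. Agostinelli, Marazzi and Yohai (2014) proposed to fit it by the quantile $\tau$ (Q$\tau$) estimator, a $\tau$ regression (Yohai and Zamar, 1988) on the Q-Q plot. Agostinelli, Locatelli, Marazzi and Yohai (2015), henceforth ALMY, introduced a trimmed version (TQ$\tau$) for censored data and proved that it is $n^{1/2}$-consistent when the model holds exactly. Both papers regard its lack of asymptotic normality as a defect, and remove the defect by a Newton step. In ALMY this gives the fully efficient one-step truncated maximum likelihood (1TML) estimator.

A robust regression is meant to ignore a minority of misplaced points. An ordinary outlier, however, changes the ranks of the good observations, and so it can misplace all the points of a Q-Q plot. The contamination that leaves the other points in place is one that \emph{preserves ranks}. Examples are an instrument that is miscalibrated over an unknown part of its range, or a funding rule that compresses long hospital stays. What can be estimated under this contamination, and does the Newton step lose anything?

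Under unrestricted contamination by a fixed fraction of outliers, consistent estimation is impossible (Huber, 1964). Several restricted models restore it. Berenguer-Rico, Johansen and Nielsen (2023) and Klooster and Nielsen (2025) study outliers that lie outside the range of the good data. Quantile least squares (Adjieteh and Brazauskas, 2024) ignores the order statistics outside a window fixed in advance, and the trimmed Hill estimator (Bhattacharya, Kallitsis and Stoev, 2019) ignores perturbations of the largest ones. Kotekal and Gao (2024) treat Gaussian data with shifted means. They show that location can be estimated consistently exactly when the excess of good over bad observations is of larger order than $n^{1/2}$, and that the rate is logarithmic when a fixed fraction is shifted. To our knowledge, rank-preserving contamination of an arbitrary unknown set of observations has not been studied.

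In this paper we show that TQ$\tau$ keeps the parametric rate under this contamination, up to the largest possible fraction. We show that this property is incompatible with asymptotic linearity and with full efficiency, so the Newton step destroys it. Our main result is the minimax rate for the shape parameter as the contaminated fraction approaches one half. It is sharp including logarithms, and it is attained uniformly over all censoring distributions.

Section \ref{SecTQ} defines the contamination and treats TQ$\tau$. Section \ref{SecNormal} treats asymptotically normal estimators. Section \ref{SecNarrow} gives the minimax rate, Section \ref{SecReg} considers regression, and Section \ref{SecEnd} concludes. Formal statements and proofs are in the Appendix.

\section{The TQ$\tau$ estimator for distorted observations without covariates}\label{SecTQ}

\subsection{The generalized log-gamma distribution}
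The standard GLG density with shape $\lambda\in\mathbb R$ can be written as
\begin{equation}\label{dens}
f_\lambda(z)=f_\lambda(0)e^{-l(z)},\qquad l(z)=\int_0^z(z-s)e^{\lambda s}\,ds=\frac{e^{\lambda z}-1-\lambda z}{\lambda^2}.
\end{equation}
It is log-concave and smooth in $(\lambda,z)$, and $f_{-\lambda}(z)=f_\lambda(-z)$. The normal model is $\lambda=0$ and the log-Weibull model is $\lambda=1$. Let $F_\lambda$ be the cdf and $Q_\lambda$ its inverse. For $\theta=(\mu,\sigma,\lambda)$ with $\sigma>0$, put $F_\theta(y)=F_\lambda((y-\mu)/\sigma)$, with density $f_\theta$.

Let $y_1,\dots,y_n$ be a sample from $F_\theta$. Let $c_1,\dots,c_n$ be an independent sample of censoring times from a distribution $G$ on $(-\infty,\infty]$. Put $y_i^*=\min(y_i,c_i)$ and $\delta_i=1\{y_i\le c_i\}$. We write $t_1<\dots<t_N$ for the uncensored values, $Y(s)=\#\{i:y_i^*\ge s\}$ and $R_i=Y(t_i)$.

The Kaplan--Meier (KM) survival function is $\tilde S(s)=\prod_{t_i\le s}(1-1/R_i)$. Its levels and jumps are
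\[
u_0=0,\qquad u_i=1-\tilde S(t_i),\qquad p_i=u_i-u_{i-1}.
\]
We have $p_i=p(t_i)$, where $p(s)=\tilde S(s-)/Y(s)$. This function starts at $1/n$, is unchanged by an uncensored observation and increases after a censored one. Therefore
\begin{equation}\label{jumps}
1/n=:p_0\le p_1\le\dots\le p_N,\qquad i/n\le u_i\le i/N,\qquad 1-u_i\ge (N-i)/n .
\end{equation}

\subsection{Rank-preserving contamination}
A \emph{distortion} is a strictly increasing map $T:\mathbb R\to\mathbb R$. It may depend on the whole sample, on the true parameter and on auxiliary randomness. We observe only
\[
(T(y_i^*),\delta_i),\qquad i=1,\dots,n.
\]
The point $t_i$ is \emph{intact} if $T(t_i)=t_i$ and \emph{moved} otherwise. The \emph{margin} of $T$ is the number of intact $t_i$ minus the number of moved $t_i$. Censored values are not counted, and all of them may be moved. The numbers $u_i$ and $p_i$ depend only on ranks, so they are still observed.

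\subsection{The trimmed Q$\tau$ estimator}
Fix $0\le\alpha<1$ and let $M=\max\{i:u_i\le1-\alpha\}$. By (\ref{jumps}), $M\ge\lfloor(1-\alpha)N\rfloor$. The TQ$\tau$ estimator $\tilde\theta$ minimizes the $\tau$ scale $\tau_n(\theta)$ of the residuals
\[
T(t_i)-\mu-\sigma Q_\lambda(u_i-0.5/n),\qquad i=1,\dots,M.
\]
The $\tau$ scale is recalled in Section \ref{AppTQ}. The choice $\alpha=0$ gives Q$\tau$.

In Theorem \ref{ThTQ} of the Appendix we prove that, if the margin among $t_1,\dots,t_M$ is at least $\varepsilon n$ for some fixed $\varepsilon>0$, then
\begin{equation}\label{rootn}
n^{1/2}(\tilde\theta-\theta_0)=O_p(1),
\end{equation}
uniformly in $T$ and $G$, where $\theta_0$ is the true value. The minimization is over the whole parameter space. The proof combines the exact fit property of high breakdown regression (Rousseeuw and Leroy, 1987) with the fact that three quantiles determine $\theta$. The fraction one half cannot be improved, because any two uncensored samples can be made identical by moving at most $\lceil n/2\rceil$ points of each (Lemma \ref{LemSplice}).

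\section{Asymptotically normal estimators}\label{SecNormal}
We isolate a weak form of (\ref{rootn}). An estimator $\hat\theta$ is \emph{$\varepsilon$-resistant} at $(\theta_0,G)$ if there is a constant $K$ such that
\[
\liminf_n P\big(n^{1/2}\|\hat\theta-\theta_n\|\le K\big)\ge1/2
\]
whenever the true parameters $\theta_n$ tend to $\theta_0$, the censoring distributions tend weakly to $G$, and the distortions are nonrandom and equal the identity outside a compact interval $B$ with $F_{\theta_0}(B)<\varepsilon$. By Theorem \ref{ThTQ}, TQ$\tau$ is $\varepsilon$-resistant for every $\varepsilon<(1-\alpha)P(\delta=1)/2$.

Let $\dot\ell=\nabla_\theta\log f_\theta$ at $\theta_0$, and put
\[
V_{t,a}=E\big[t^\top\dot\ell(y)+a(y)\mid y^*,\delta\big].
\]
The Fisher information $I$ satisfies $t^\top It=EV_{t,0}^2$. Define the matrix $I_B\le I$ by $t^\top I_Bt=\inf_aEV_{t,a}^2$, where $a$ runs over the bounded functions that vanish outside $B$ and have $Ea(y)=0$. This is the information that remains when the distribution inside $B$ is unknown.

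In Theorem \ref{ThNormal} we prove that an $\varepsilon$-resistant estimator is never asymptotically linear and never fully efficient. Moreover, if it is asymptotically $N(0,\Sigma)$ on clean data, then
\begin{equation}\label{bound}
\Sigma\ge I_B^{-1}\qquad\text{for every compact interval $B$ with }F_{\theta_0}(B)<\varepsilon.
\end{equation}
Thus TQ$\tau$ is not asymptotically linear, and 1TML is not $\varepsilon$-resistant for any $\varepsilon>0$.

The loss in (\ref{bound}) can be large. Take $\theta_0=(0,1,0)$ without censoring, where $\dot\ell=(z,z^2-1,-z^3/6)^\top$, and let $B$ increase to $(-\infty,0)$. The infimum over $a$ replaces the score on $B$ by its conditional mean. With $s=2/\pi$, the limit of $I_B$ in the basis $z,z^2-1,z^3$ is
\[
\frac12\begin{pmatrix}1+s&\sqrt s&3+2s\\ \sqrt s&2&6\sqrt s\\ 3+2s&6\sqrt s&15+4s\end{pmatrix}.
\]
Eliminating the first two coordinates leaves $(12-s-16s^2)/(4+2s)\approx0.925$, whereas for $I$ it leaves $6$. Hence an asymptotically normal estimator which, like Q$\tau$, is $\varepsilon$-resistant for all $\varepsilon<1/2$ has efficiency below $15.5\%$ for the shape.

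One can do much better by giving up exact normality. Use 1TML if it is within $Kn^{-1/2}$ of $\tilde\theta$, and use $\tilde\theta$ otherwise. This estimator satisfies (\ref{rootn}). On clean data both estimators are $n^{1/2}$-consistent, so the asymptotic probability of discarding 1TML tends to zero as $K\to\infty$.

\section{The case of a narrow majority}\label{SecNarrow}

\subsection{The minimax rate}
Suppose now that the margin is only known to be at least $k$, where $\eta=k/n$ may tend to zero, and that $|\lambda|\le L$ for a given $L>0$. In Theorem \ref{ThRate} we prove that the minimax rate for $\lambda$ is
\begin{equation}\label{rate}
r_L(n,k)=\begin{cases}
\dfrac{\sqrt{\log(e/\eta)}}{\eta\sqrt k}&\text{if }L\le1,\\[3mm]
\dfrac{1}{\eta^{L^2}\log(e/\eta)\sqrt k}&\text{if }L>1,
\end{cases}
\end{equation}
for all integers $k\le n$ in the range
\begin{equation}\label{range}
k\eta^2\ge\log(e/\eta)\quad\text{if }L\le1,\qquad k\eta^{2L^2}\ge1\quad\text{if }L>1.
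\end{equation}
The consistency thresholds stated in the abstract are derived in Remark \ref{RemThr}.

The two regimes have a simple explanation. Two competing fits need to share only $k$ points. If these fill a central interval of probability $\eta$, the shape must be read from the slope of the log density there, which has error $1/(\eta\sqrt k)$. The logarithm arises because there are about $1/\eta$ such intervals. The shared points may instead be the $k$ most extreme ones in the exponential tail, where the shape appears only through a correction of relative size $\eta^{\lambda^2}$. This second position is the worse one exactly when $|\lambda|>1$.

\subsection{An optimal estimator}\label{SecEst}
For $v=(v_1,v_2,v_3)$ with $0<v_1<v_2<v_3<1$, put
\[
\Psi(\lambda,v)=\log\frac{Q_\lambda(v_3)-Q_\lambda(v_2)}{Q_\lambda(v_2)-Q_\lambda(v_1)}.
\]
This ratio does not involve location or scale. Matheson, Mu\~noz and Cox (2017) use quartile ratios to match generalized gamma distributions, and we use the same idea at varying levels.

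To allow for censoring, we group the indices by the size of their KM jump:
\[
\mathcal C_h=\{1\le i\le N:2^h\le np_i<2^{h+1}\},\qquad d_h=\lceil k2^{-h/3}/30\rceil,\qquad h=0,1,\dots
\]
By (\ref{jumps}), each class consists of consecutive indices. A triple $i<j<m$ is \emph{admissible} if, for some $h$, both $j-i$ and $m-j$ are at least $d_h$ and all of $i-d_h+1,\dots,m+d_h$ belong to $\mathcal C_h$. For such a triple, let $\hat\lambda_{ijm}$ minimize
\[
\Big|\Psi\big(\lambda,(u_i,u_j,u_m)\big)-\log\frac{T(t_m)-T(t_j)}{T(t_j)-T(t_i)}\Big|\qquad\text{over }|\lambda|\le L.
\]
Among all sets of at least $(N+k)/2$ indices, choose one whose admissible triples give estimates with the smallest range. Let $\hat\lambda$ be the midpoint of that range, or $0$ if there is no such set or triple. The search for the most concordant majority follows least median of squares (Rousseeuw, 1984). The estimator $\hat\lambda$ attains (\ref{rate}) for every censoring distribution.

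\section{The regression case}\label{SecReg}
Consider the accelerated failure time model in which $y-\beta^\top x$ has cdf $F_\theta$, and write $\gamma=(\theta,\beta)$. We observe $(x_i,T(y_i^*),\delta_i)$. A distortion need not preserve the ranks of the residuals, so we work with the responses themselves.

Let $\bar x=(1,x^\top)^\top$ and let $\bar x_{[i]}$ be the vector attached to $t_i$. Put
\[
\hat H_i=\sum_{r\le i}p_r\bar x_{[r]},\qquad H_{n,\gamma}(t)=\frac1n\sum_{j=1}^n\bar x_jF_\theta(t-\beta^\top x_j).
\]
The KM integral $\hat H_i$ (Stute, 1993) is unaffected by $T$. Let $\tilde\gamma$ minimize the $\tau$ scale of
\[
\|\hat H_i-H_{n,\gamma}(T(t_i))\|,\qquad i=1,\dots,N.
\]
In Theorem \ref{ThReg} we prove, for bounded covariates and a compact parameter set, that $\tilde\gamma$ is $n^{1/2}$-consistent whenever the margin is at least $\varepsilon n$.

\section{Concluding remarks}\label{SecEnd}
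The TQ$\tau$ estimator was introduced as a starting point for efficient estimators, but it has a property that none of them can share. It keeps the parametric rate when almost half of the Q-Q plot is wrong, and its nonlinearity is a necessary consequence of this.

These results concern contamination that preserves ranks and do not replace the usual bias analysis for gross outliers. The sharp rate is proved for the shape only. The estimator that attains it uses $k$ and $L$, and we have not studied its computation. We do not know whether TQ$\tau$ itself attains (\ref{rate}) when $k/n\to0$.

\appendix
\section{Appendix}
Section \ref{AppTools} contains two lemmas used throughout, and the remaining subsections contain the four theorems. The letters $c$ and $C$ denote positive constants that depend at most on $L$. The letter $K$ denotes a constant that may also depend on the other fixed quantities of a statement, including the error probability. All may change from line to line.

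\subsection{Two preliminary lemmas}\label{AppTools}
The \emph{gaps} of $v$ are $v_1$, $v_2-v_1$, $v_3-v_2$ and $1-v_3$. Write $\bar u=\min(u,1-u)$ and
\[
\omega(u)=1\quad\text{if }L\le1,\qquad\omega(u)=u^{L^2-1}\log(e/u)\quad\text{if }L>1.
\]
That $\Psi$ is monotone in $\lambda$ is a convex ordering in the sense of van Zwet (1964). We need a quantitative form that remains accurate in the tails.

\begin{lemma}\label{LemThree}
(i) If the gaps of $v$ and $v'$ agree within factors $e^{\pm\zeta}$, then $|\Psi(\lambda,v)-\Psi(\lambda,v')|\le4\zeta$.

(ii) If $|\lambda|\le L$ and all gaps of $v$ are at least $g$, then $-\partial_\lambda\Psi(\lambda,v)\ge cg\,\omega(\bar v_2)$.
\end{lemma}

\begin{proof}
(i) Let $q=Q_\lambda'$. Since $F_\lambda$ and $1-F_\lambda$ are log-concave,
\begin{equation}\label{mono}
uq(u)\text{ is nondecreasing and }(1-u)q(u)\text{ is nonincreasing.}
\end{equation}
Let $\chi$ be the piecewise linear map of $[0,1]$ onto itself that takes $v$ to $v'$. Then $\chi'(u)$, $\chi(u)/u$ and $(1-\chi(u))/(1-u)$ lie in $[e^{-\zeta},e^\zeta]$. By (\ref{mono}), $q(\chi(u))\chi'(u)/q(u)$ lies in $[e^{-2\zeta},e^{2\zeta}]$. Integration over $[v_1,v_2]$ and $[v_2,v_3]$ gives (i).

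(ii) Let $\phi_\lambda=f_\lambda\circ Q_\lambda=1/q$ and $b_\lambda=\partial_\lambda\log\phi_\lambda$. We will show that
\begin{equation}\label{key}
b_\lambda'(u)\ge c\,\omega(\bar u),\qquad 0<u<1.
\end{equation}
This suffices. Indeed, $-\partial_\lambda\Psi$ is the $q$-weighted mean of $b_\lambda$ on $[v_2,v_3]$ minus its $q$-weighted mean on $[v_1,v_2]$. Since $v_2\ge2g$, (\ref{mono}) shows that $[v_2+g/2,v_3]$ carries at least $2/5$ of the weight of $[v_2,v_3]$. So the difference is at least $\frac25\{b_\lambda(v_2+g/2)-b_\lambda(v_2)\}$. On $[v_2,v_2+g/2]$, $\bar u$ is within a factor two of $\bar v_2$, and (ii) follows.

\emph{Step 1: an identity.} By symmetry assume $0\le\lambda\le L$. Fix $u$, and put
\[
z=Q_\lambda(u),\qquad f=f_\lambda,\qquad \kappa=e^{\lambda z},\qquad w=f(z)b_\lambda'(u).
\]
Let $\theta(s)$ be the parameter with shape $s$ whose cdf and density at $z$ equal $u$ and $f(z)$:
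\begin{equation}\label{curve}
\sigma(s)=\phi_s(u)/\phi_\lambda(u),\qquad\mu(s)=z-\sigma(s)Q_s(u).
\end{equation}
Put $l_s=-\log f_{\theta(s)}$ and $\psi=-\partial_sl_s|_{s=\lambda}$. Then $\psi(z)=0$, and $\psi f$ has integral zero on each side of $z$. Since $-l_s'(z)=f(z)\phi_s'(u)/\phi_s(u)$, we have $\psi'(z)=w$.

With $\nu=s/\sigma(s)$, (\ref{dens}) gives
\[
l_s''(y)=l_s''(z)e^{\nu(y-z)},\qquad s=\nu\{l_s''(z)-\nu l_s'(z)\}^{-1/2}.
\]
Differentiate both relations at $s=\lambda$. Let $a_0$ and $a_1$ be the derivatives of $\log l_s''(z)$ and of $\nu$. Using $\kappa=1+\lambda l'(z)$, we obtain
\begin{equation}\label{ident}
\psi''(y)=-\{a_0+a_1(y-z)\}e^{\lambda y},\qquad 2=(1+\kappa)a_1-\lambda\kappa a_0-\lambda^2w.
\end{equation}
Define $J_\pm(s)=\int(\pm(y-s))_+f(y)\,dy$ and the positive numbers
\[
P_j^\pm=\int_0^\infty r^je^{\lambda(z\pm r)}J_\pm(z\pm r)\,dr,\qquad A_\pm=\frac{J_\pm(z)}{P_0^\pm},\qquad B_\pm=\frac{P_1^\pm}{P_0^\pm}.
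\]
Integrate the formula $\psi(y)=w(y-z)+\int_z^y(y-s)\psi''(s)\,ds$ against $f$ on each side of $z$. The result is $wA_\pm=\pm a_0+a_1B_\pm$. Hence $a_1=w(A_++A_-)/(B_++B_-)$ and $|a_0|\le|w|(A_++A_-)$. By (\ref{ident}),
\begin{equation}\label{wbound}
2\le|w|\Big\{(A_++A_-)\Big(\frac{1+\kappa}{B_++B_-}+\lambda\kappa\Big)+\lambda^2\Big\}.
\end{equation}
So $w$ never vanishes. At $\lambda=0$ we have $a_1=1$ and therefore $w>0$. By continuity $w>0$ everywhere, and compactness gives $b_\lambda'(u)\ge c$ for $|z|\le1$.

\emph{Step 2: the tails.} Let $|z|\ge1$ and $X=1+|l'(z)|$. Then $X\le C|l'(z)|$, $\kappa\le CX$, and $|l'|\le CX$ on $[z-1,z+1]$.

Take first the sign $\pm$ equal to that of $z$. Log-concavity gives $J_\pm(z)\le Cf(z)/X^2$. Since $f\ge cf(z)$ within distance $1/X$ of $z$, we also have $P_0^\pm\ge c\kappa f(z)/X^3$. For the opposite sign, $J_\mp(z)\le C|z|$ and $P_0^\mp\ge\int_{-1}^1e^{\lambda s}J_\mp(s)\,ds\ge c$. Thus
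\[
A_++A_-\le C(|z|+X/\kappa).
\]

Suppose $z\ge1$. The number $B_-$ is the mean of a nonincreasing density on $[0,\infty)$ whose values at $0$ and $1$ are comparable, so $B_-\ge c$. Then (\ref{wbound}) gives $1/w\le CzX$. Since $l(z)\ge z^2/2$ and $l'(z)=z+\lambda l(z)$,
\[
1/b_\lambda'(u)=f(z)/w\le C(1+l(z))^2e^{-l(z)}\le C.
\]

Suppose $z\le-1$. Removing the increasing factor $e^{\lambda r}$ from the weight can only reduce the mean $B_+$, so
\[
B_+\ge\frac{\int(y-z)_+^3f(y)\,dy}{3\int(y-z)_+^2f(y)\,dy}\ge c|z|.
\]
Also $\lambda\kappa\le1/|z|$. Now (\ref{wbound}) gives
\[
1/b_\lambda'(u)\le Cf(z)\big(1+Xe^{\lambda|z|}/|z|\big).
\]
If $\lambda\le1/2$, then $X\le2|z|$ and $l(z)\ge2|z|-4$, so the right side is bounded. If $\lambda\ge1/2$, then $X\le3$, and both $f(z)$ and $u$ are of exact order $e^{-|z|/\lambda}$. The right side is then at most $C\{1+u^{1-\lambda^2}/\log(e/u)\}$. Since $\omega$ is bounded, (\ref{key}) follows in all cases.
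\end{proof}

The next lemma holds for any continuous survival function $S$ of $y$ and any $G$. It uses the usual counting process martingale (Andersen et al., 1993). Put $\Lambda=-\log S$.

\begin{lemma}\label{LemKM}
Let $d\ge2$ and $0<\bar p\le1/d$. There is a random variable $Z$, with $EZ^2$ bounded by an absolute constant, such that
\[
\big|\log\{S(s)/\tilde S(s)\}\big|\le Zd^{-1/2}\max\{1-\tilde S(s),\,d\bar p\}
\]
for all $s$ with $Y(s)\ge d$ and $p(s)\le\bar p$.
\end{lemma}

\begin{proof}
These $s$ form a predictable initial interval $\mathcal I$. Put $w(s)=\max\{1-\tilde S(s-),d\bar p\}$. Let $\mathcal M(s)=\#\{i:t_i\le s\}-\int_{-\infty}^sY\,d\Lambda$, and consider the martingale $Z_0(s)=\int_{-\infty}^s1_{\mathcal I}\,d\mathcal M/(wY)$. Its quadratic variation is $\sum_{t_i\in\mathcal I}\{w(t_i)R_i\}^{-2}$.

The terms with $u_{i-1}>1/2$ contribute at most $4\sum_{r\ge d}r^{-2}\le8/d$. For the other terms $1/R_i\le2p_i$, so they contribute at most
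\[
4\bar p\sum_{t_i\in\mathcal I}\frac{p_i}{\max(u_{i-1},d\bar p)^2}\le16\bar p\int_0^\infty\frac{du}{\max(u,d\bar p)^2}=\frac{32}d.
\]
By Doob's inequality, $E\sup Z_0^2\le160/d$. Since $w$ is nondecreasing, integration by parts gives, for $s\in\mathcal I$,
\[
\Big|\sum_{t_i\le s}R_i^{-1}-\Lambda(s)\Big|=\Big|\int_{-\infty}^sw\,dZ_0\Big|\le2w(s)\sup|Z_0|.
\]
Finally, $-\log\tilde S(s)$ differs from $\sum_{t_i\le s}R_i^{-1}$ by at most $\sum_{t_i\le s}R_i^{-2}\le40w(s)/d$.
\end{proof}

\subsection{Consistency of the TQ$\tau$ estimator under distortion}\label{AppTQ}
For residuals $r_1,\dots,r_M$, the $\tau$ scale is defined by
\[
\hat s=\inf\Big\{s>0:\frac1M\sum_i\rho_1(r_i/s)\le\frac12\Big\},\qquad\tau^2=\frac{\hat s^2}M\sum_i\rho_2(r_i/\hat s),
\]
with $\tau=0$ if $\hat s=0$. We need one assumption, which the bisquare functions used by ALMY satisfy.
\begin{itemize}
\item[\textbf{A1}] $\rho_1$ and $\rho_2$ are even, continuous and nondecreasing on $[0,\infty)$. They vanish only at $0$ and have supremum $1$.
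\end{itemize}

\begin{theorem}\label{ThTQ}
Assume A1. Let $\Theta_0$ be a compact set of parameters and let $\varepsilon,\varepsilon'\in(0,1)$. There are $K$ and $n_0$ such that, for $n\ge n_0$, every true value $\theta_0\in\Theta_0$ and every $G$, the following holds with probability at least $1-\varepsilon'$. For every distortion with margin at least $\varepsilon n$ among $t_1,\dots,t_M$, every $\theta$ with $\tau_n(\theta)\le\inf\tau_n+n^{-1/2}$ satisfies $\|\theta-\theta_0\|\le Kn^{-1/2}$.
\end{theorem}

We use the following standard property of the $\tau$ scale.

\begin{lemma}\label{LemTau}
Assume A1 and let $0<a<1/2$. There is $K$ such that:

(i) if at least $(1/2+a)M$ of the $|r_i|$ are at most $x$, then $\tau\le Kx$;

(ii) at least $(1/2-a)M$ of the $|r_i|$ are at most $K\tau$.
\end{lemma}

\begin{proof}
Choose $x_0>0$ with $\rho_1(x_0)\le a$. In (i) we then have $\tau\le\hat s\le x/x_0$.

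For (ii), if $\hat s=0$ then at least half of the residuals vanish. Otherwise the $\rho_1(r_i/\hat s)$ have mean $1/2$. At least a quarter of them are at least $1/4$, so $\tau/\hat s$ is bounded below by a positive constant. Choose $x_1$ with $(1/2+a)\rho_1(x_1)\ge1/2$. Then at most $(1/2+a)M$ of the $|r_i|$ exceed $x_1\hat s$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{ThTQ}]
Let $d=\lceil\varepsilon n/16\rceil$, and call $i$ \emph{central} if $d\le i\le N-d$. By (\ref{jumps}), central levels $u_i$ lie in $[\varepsilon/16,1-\varepsilon/16]$. Apply Lemma \ref{LemKM} with $\bar p=1/d$. With probability at least $1-\varepsilon'$, all central $i$ satisfy $|F_{\theta_0}(t_i)-u_i|\le Kn^{-1/2}$, and hence
\[
|t_i-\mu_0-\sigma_0Q_{\lambda_0}(u_i-0.5/n)|\le Kn^{-1/2}.
\]
We work on this event, which does not involve $T$.

At least $M/2+\varepsilon n/3$ indices $i\le M$ are intact and central. By Lemma \ref{LemTau}(i), $\tau_n(\theta_0)\le Kn^{-1/2}$, and so $\tau_n(\theta)\le Kn^{-1/2}$. By Lemma \ref{LemTau}(ii), at least $M/2-\varepsilon n/6$ residuals at $\theta$ are at most $Kn^{-1/2}$ in absolute value.

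The two sets of indices share at least $\varepsilon n/6$ elements. Choose three of these at mutual distances at least $d$. Their levels $u_i-0.5/n$ form a vector $v$ with gaps at least $\varepsilon/32$, and
\begin{equation}\label{threefit}
|\mu+\sigma Q_\lambda(v_j)-\mu_0-\sigma_0Q_{\lambda_0}(v_j)|\le Kn^{-1/2},\qquad j=1,2,3.
\end{equation}
Thus $|\Psi(\lambda,v)-\Psi(\lambda_0,v)|\le Kn^{-1/2}$. By Lemma \ref{LemThree}(ii), $\Psi(\cdot,v)$ is decreasing on $\mathbb R$, and its slope is bounded away from zero on $[\lambda_0-1,\lambda_0+1]$. Hence $|\lambda-\lambda_0|\le Kn^{-1/2}$. Then (\ref{threefit}) gives the same bound for $\sigma$ and for $\mu$.
\end{proof}

\subsection{Asymptotic distribution of resistant estimators}

\begin{theorem}\label{ThNormal}
Let $\hat\theta$ be $\varepsilon$-resistant at $(\theta_0,G)$ for some $\varepsilon>0$, and consider undistorted samples from $(\theta_0,G)$.

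(i) There is no square integrable $\psi$ with mean zero such that $n^{1/2}(\hat\theta-\theta_0)=n^{-1/2}\sum_i\psi(y_i^*,\delta_i)+o_p(1)$.

(ii) If $n^{1/2}(\hat\theta-\theta_0)$ converges in law to $N(0,\Sigma)$, then the matrices $I_B$ in (\ref{bound}) are nonsingular, (\ref{bound}) holds, and $\Sigma\ne I^{-1}$.
\end{theorem}

\begin{proof}
We use contiguous alternatives, as in infinitesimal robustness (Rieder, 1994). Fix $t\in\mathbb R^3$, a compact interval $B$ with $F_{\theta_0}(B)<\varepsilon$, and $a$ as in the definition of $I_B$. Put $\theta_n=\theta_0+n^{-1/2}t$, and let $F_n$ have density $f_{\theta_n}+n^{-1/2}af_{\theta_0}$, which is positive for large $n$.

The map $T_n=F_n^{-1}\circ F_{\theta_n}$ is the identity outside $B$ and tends uniformly to the identity. Censor a sample from $F_{\theta_n}$ at the times $T_n^{-1}(c_i)$, with $c_i\sim G$, and distort it by $T_n$. The result is an ordinary censored sample from $(F_n,G)$. If $P_n$ denotes its law, resistance gives
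\begin{equation}\label{resist}
\liminf_nP_n\big(\|n^{1/2}(\hat\theta-\theta_0)-t\|\le K\big)\ge1/2,
\end{equation}
where $K$ does not depend on $t$ or $a$.

The path $F_n$ is differentiable in quadratic mean with score $t^\top\dot\ell+a$. Censoring preserves this property and replaces the score by its conditional expectation $V_{t,a}$ (van der Vaart, 1998, Section 25.5). So $P_n$ is locally asymptotically normal with score $V_{t,a}$.

We also need the following fact:
\begin{equation}\label{orth}
E\psi V_{0,a}=0\text{ for all such }B,a\quad\Longrightarrow\quad E\psi V_{t,0}=0\text{ for all }t.
\end{equation}
Indeed, the hypothesis says that $E(\psi\mid y)$ is almost everywhere constant on each $B$. It is then constant on $\mathbb R$, and $E\dot\ell=0$.

(i) Suppose that $\psi$ exists. By Le Cam's third lemma, the limit law of $n^{1/2}(\hat\theta-\theta_0)-t$ under $P_n$ is normal, with mean $E\psi V_{t,a}-t$ and a fixed covariance. This mean is linear in $(t,a)$, and it is bounded because of (\ref{resist}). So it is zero. Thus $E\psi V_{0,a}=0$ and $E\psi V_{t,0}=t$, which contradicts (\ref{orth}).

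(ii) Let $s^2=EV_{t,a}^2$. By the Neyman--Pearson lemma in the Gaussian limit, events whose $P_n$-probability has lower limit at least $1/2$ have asymptotic probability at least $\Phi(-s)$ under $(\theta_0,G)$. Apply this to (\ref{resist}) with $(xt,xa)$ in place of $(t,a)$, where $x>0$. For $Z\sim N(0,\Sigma)$ and any vector $b$,
\[
\Phi(-xs)\le P(\|Z-xt\|\le K)\le P(b^\top Z\ge xb^\top t-K\|b\|).
\]
Let $x\to\infty$ and then take the infimum over $a$. We get
\[
(b^\top t)^2\le(b^\top\Sigma b)(t^\top I_Bt)\qquad\text{for all }b,t.
\]
So $I_B$ is nonsingular, and the choice $t=I_B^{-1}b$ proves (\ref{bound}).

If $\Sigma=I^{-1}$, then $I_B=I$ for all $B$. This means that $V_{t,0}$ is orthogonal to every $V_{0,a}$. By (\ref{orth}) it is orthogonal to itself, so $I=0$, a contradiction.
\end{proof}

\subsection{The minimax rate for the shape}

\begin{theorem}\label{ThRate}
Let $L>0$ and $\varepsilon>0$. There are $K$, $c>0$ and $n_0$ such that the following holds for all $n\ge n_0$ and all $k\le n$ satisfying (\ref{range}).

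(i) For every $\theta$ with $|\lambda|\le L$, every $G$ and every distortion, the estimator of Section \ref{SecEst} satisfies
\[
P\big(\text{the margin is at least $k$ and }|\hat\lambda-\lambda|>Kr_L(n,k)\big)\le\varepsilon.
\]

(ii) For every estimator $\check\lambda$ there are $\theta$ with $|\lambda|\le L$ and a distortion of the uncensored sample, whose margin is always at least $k$, such that
\[
P\big(|\check\lambda-\lambda|\ge c\,r_L(n,k)\big)\ge1/3.
\]
\end{theorem}

\subsubsection{The upper bound}
Condition (\ref{range}) implies $k\ge n^{2/3}$. Since the jumps sum to at most one, $|\mathcal C_h|\le n2^{-h}$. Hence any class with at least $k2^{-h/3}/8$ elements satisfies
\begin{equation}\label{hrange}
2^{h/3}\le C\eta^{-1/2},\qquad d_h\ge cn^{1/2}.
\end{equation}
This applies in particular to the class of an admissible triple.

\begin{lemma}\label{LemTriple}
For large $n$, every set of at least $k$ indices contains an admissible triple.
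\end{lemma}

\begin{proof}
Since $\sum_h2^{-h/3}<5$, the set has more than $k2^{-h/3}/5$ elements in some $\mathcal C_h$. By (\ref{hrange}) this number is at least $4d_h$ for large $n$. Take the elements in positions $d_h$, $2d_h$ and $3d_h$ among them.
\end{proof}

\begin{lemma}\label{LemGaps}
Put $U_i=F_\theta(t_i)$. For large $n$, with probability at least $1-\varepsilon$, the following holds for all $h$ and all admissible triples $(i,j,m)$ of class $h$. The gaps of $(U_i,U_j,U_m)$ and of $(u_i,u_j,u_m)$ agree within factors $e^{\pm\zeta}$, where
\[
\zeta=K2^{h/3}\sqrt{\log(e+\bar u_j/\eta)/k}.
\]
The constants do not depend on $\theta$ or $G$.
\end{lemma}

\begin{proof}
By (\ref{hrange}), $\zeta\to0$ uniformly, so it is enough to bound relative errors. Put $\bar p_h=2^{h+1}/n$. All gaps of $(u_i,u_j,u_m)$ are at least
\begin{equation}\label{gh}
g_h=d_h\bar p_h/2\ge\eta2^{2h/3}/30.
\end{equation}
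In particular $d_h\bar p_h\le1/2$. For $s\le t_m$ we have $Y(s)\ge d_h$ and $p(s)\le\bar p_h$.

\emph{The outer gaps.} Apply Lemma \ref{LemKM} for each $h$ with $d_h\ge2$ and $d_h\bar p_h\le1$. By Chebyshev's inequality, with probability at least $1-\varepsilon/2$ the resulting variables satisfy $Z_h\le K2^{h/6}$ for all these $h$. Then
\begin{equation}\label{level}
|\log\{S(s)/\tilde S(s)\}|\le K2^{h/3}k^{-1/2}\max\{1-\tilde S(s),2g_h\},\qquad s\le t_m.
\end{equation}
Taking $s=t_m$ settles the last gap. Taking $s=t_i$ and using $u_i\ge g_h$ settles the first.

\emph{A random walk.} Put $t_0=-\infty$ and $\xi_r=\int_{t_{r-1}}^{t_r}Y\,d\Lambda$. A counting process with a continuous compensator becomes a stopped unit Poisson process when time is measured by the compensator (Aalen and Hoem, 1978). So, on an enlarged space, $\xi_1,\dots,\xi_N$ are the first $N$ terms of an i.i.d.\ standard exponential sequence. Define
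\[
W_r=\sum_{b\le r}(\xi_b-1),\qquad D_j=\max_{0\le r\le n}\frac{|W_r-W_j|}{|r-j|+k}.
\]
Apply the maximal form of Bernstein's inequality on the ranges $|r-j|\le2^bk$, $b\ge0$, and sum over $b$. For each fixed $j$ this gives
\[
P(D_j>xk^{-1/2})\le Ce^{-cx^2},\qquad1\le x\le k^{1/2}.
\]
Also $D_j\le4D_{j'}$ if $|j-j'|\le k$. Let $\Delta(j)$ be the distance from $j$ to $\{0,EN\}$. A union bound over the multiples of $k$ shows that, with probability at least $1-\varepsilon/4$,
\[
D_j\le K\sqrt{\log(e+\Delta(j)/k)/k}\qquad\text{for all }j\le n.
\]
The variable $N$ is binomial, so $P(|N-EN|>k)\le n/k^2\to0$. Outside that event, (\ref{jumps}) gives $\Delta(j)\le n\bar u_j+k$ for $j\le N$. Therefore
\begin{equation}\label{Dj}
D_j\le K\sqrt{\log(e+\bar u_j/\eta)/k},\qquad j\le N.
\end{equation}

\emph{The inner gaps.} Let $(a,b)$ be $(i,j)$ or $(j,m)$. Then
\[
U_b-U_a=\int_{t_a}^{t_b}\frac{S(s)}{\tilde S(s-)}\,p(s)Y(s)\,d\Lambda(s).
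\]
The first factor is controlled by (\ref{level}). Without it, the integral lies between $\sum_{a<r\le b}p_{r-1}\xi_r$ and $\sum_{a<r\le b}p_r\xi_r$. The weights are monotone and at most $\bar p_h$. Summation by parts from the endpoint $j$ shows that both sums differ from $u_b-u_a=\sum_{a<r\le b}p_r$ by at most
\[
2\bar p_hD_j(b-a+k)+\bar p_h.
\]
Since $u_b-u_a\ge(b-a)\bar p_h/2$ and $b-a\ge d_h$, the relative error is at most $C2^{h/3}D_j+2/d_h$. Now use (\ref{Dj}).
\end{proof}

\begin{proof}[Proof of Theorem \ref{ThRate}(i)]
We work on the event of Lemma \ref{LemGaps}. For an intact admissible triple, the observed log ratio is exactly $\Psi(\lambda,(U_i,U_j,U_m))$. By Lemma \ref{LemThree}(i) and the definition of $\hat\lambda_{ijm}$, the values of $\Psi(\cdot,(u_i,u_j,u_m))$ at $\hat\lambda_{ijm}$ and at $\lambda$ differ by at most $8\zeta$. Lemma \ref{LemThree}(ii) and (\ref{gh}) give
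\[
|\hat\lambda_{ijm}-\lambda|\le\frac{C\zeta}{g_h\,\omega(\bar u_j)}\le\frac{K\sqrt{\log(e+\bar u_j/\eta)}}{\eta\sqrt k\;\omega(\bar u_j)}.
\]
If $L\le1$, this is at most $Kr_L(n,k)$. If $L>1$, put $x=\bar u_j/\eta\ge1/15$. Then
\[
\omega(\eta)/\omega(\bar u_j)\le Cx^{1-L^2}\log(e+x),
\]
and $x^{1-L^2}\log^{3/2}(e+x)$ is bounded for $x\ge1/15$. So the error is again at most $Kr_L(n,k)$.

If the margin is at least $k$, there are at least $(N+k)/2$ intact indices, and their estimates have range at most $2Kr_L(n,k)$. The selected set therefore has range at most $2Kr_L(n,k)$ too. The two sets share at least $k$ indices, so by Lemma \ref{LemTriple} they share an admissible triple. Hence $|\hat\lambda-\lambda|\le2Kr_L(n,k)$.
\end{proof}

\subsubsection{The lower bound}
In this subsection there is no censoring.

\begin{lemma}\label{LemSplice}
Let $x_1<\dots<x_n$ and $x_1'<\dots<x_n'$ differ at $D$ indices. There is a strictly increasing sequence that differs from each of them at no more than $\lceil D/2\rceil$ indices.
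\end{lemma}

\begin{proof}
For $0\le j\le n$, take $\min(x_i,x_i')$ for $i\le j$ and $\max(x_i,x_i')$ for $i>j$. This sequence is strictly increasing. If it differs from $x$ at $a_j$ indices, it differs from $x'$ at $D-a_j$ indices. Since $a_n=D-a_0$ and $|a_{j+1}-a_j|\le1$, some $a_j$ equals $\lfloor D/2\rfloor$ or $\lceil D/2\rceil$.
\end{proof}

The next lemma combines this construction with the usual $\chi^2$ method for mixtures (Tsybakov, 2009, Chapter 2).

\begin{lemma}\label{LemMix}
Let $\eta\le1/16$ and let $k$ be larger than an absolute constant. Let $F$ be a GLG cdf with shape $\lambda_0$, and let $F_1,\dots,F_J$ be GLG cdfs with a common shape $\lambda_1$. Denote their densities by $f$ and $f_j$. Let $B_j=(a_j,b_j]$ be disjoint intervals, where $a_j=-\infty$ is allowed, such that
\[
F(B_j)=4\eta,\quad F(b_j)\le\tfrac34,\quad F_j(a_j)=F(a_j),\quad\sup_{B_j}|f_j/f-1|\le\zeta\le\tfrac14.
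\]
Suppose that $(e^{8k\zeta^2}-1)/J\le1/16$. Then, for one of these $J+1$ distributions and a distortion with margin at least $k$, any given estimator of the shape errs by at least $|\lambda_1-\lambda_0|/2$ with probability at least $1/3$.
\end{lemma}

\begin{proof}
Let $H_j$ be the cdf whose density is $f$ to the left of $B_j$, $f_j$ on $B_j$, and a constant multiple of $f$ to the right. Then $H_j=F_j$ on $B_j$. The function $\varphi_j=dH_j/dF-1$ satisfies
\[
\int\varphi_j^2\,dF\le4\eta\zeta^2+4(4\eta\zeta)^2\le8\eta\zeta^2.
\]
If $B_i$ lies to the left of $B_j$, then $\varphi_i$ is constant wherever $\varphi_j\ne0$, so $\int\varphi_i\varphi_j\,dF=0$. Thus the $\chi^2$ divergence of $J^{-1}\sum_jH_j^{\otimes n}$ from $F^{\otimes n}$ is at most $(e^{8k\zeta^2}-1)/J$. Their total variation distance is at most $1/8$.

Choose $j$ uniformly and draw a sample $x''$ from $H_j$. Couple it with a sample $x$ from $F$ so that $P(x\ne x'')\le1/8$. Put $x_i'=F_j^{-1}(H_j(x_i''))$. Given $j$, this is a sample from $F_j$. It has the same ranks as $x''$ and agrees with $x''$ at all points in $B_j$. The number of these points is binomial with mean at least $3k$.

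So, with probability at least $3/4$, the samples $x$ and $x'$ have the same ranks and differ at no more than $n-k-1$ indices. On this event, distort both into the sequence given by Lemma \ref{LemSplice}. Each distortion moves at most $(n-k)/2$ points. Outside this event use the identity.

When the two observed samples coincide, the estimator errs by at least $|\lambda_1-\lambda_0|/2$ for one of them. Hence the error probability under $F$ and the average error probability under the $F_j$ add up to at least $3/4$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{ThRate}(ii)]
Take $\lambda_0=L$ and $\lambda_1=L-\Delta$, where $\Delta=c_0r_L(n,k)$ and $c_0$ is small. By (\ref{range}), $\Delta\le c_0$. Fix a small $\eta_0\le1/16$ depending on $L$.

If $\eta>\eta_0$, then $\Delta\le Cc_0n^{-1/2}$. The undistorted samples from $(0,1,\lambda_0)$ and $(0,1,\lambda_1)$ are then within total variation distance $1/8$, and the result follows. Assume now that $\eta\le\eta_0$.

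\emph{The case $L\le1$.} Let $F=F_L$ and $J=\lfloor1/(8\eta)\rfloor$. Take $J$ consecutive intervals $B_j$ of probability $4\eta$, starting at the lower quartile. Let $F_j$ have shape $\lambda_1$ and the same cdf and density as $F$ at $a_j$, as in (\ref{curve}).

The $B_j$ lie between the quartiles and have length at most $C\eta$. By smoothness, the derivative of $f_j/f$ is at most $C\Delta$ in absolute value there. So we may take $\zeta=C\Delta\eta$, and
\[
(e^{8k\zeta^2}-1)/J\le16\eta\{(e/\eta)^{Cc_0^2}-1\}.
\]
This tends to zero with $c_0$, uniformly in $\eta$. Lemma \ref{LemMix} applies.

\emph{The case $L>1$.} For $s>0$ put $\kappa(s)=\Gamma(1+s^{-2})^{s^2}$. The function
\begin{equation}\label{tail}
y\mapsto\exp\{y-\kappa(s)e^{s^2y}\}
\end{equation}
integrates to one, and it is a GLG density with shape $s$ and scale $1/s$. Let $F$ and $F_1$ correspond to $s=\lambda_0$ and $s=\lambda_1>1$. Take $J=1$, and let $B_1$ be the left tail of probability $4\eta$.

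On $B_1$ we have $x=e^y\le C\eta\le1$. By (\ref{range}), $\Delta\log(e/\eta)\le c_0$. Hence, for $\lambda_1\le s\le L$,
\[
|\partial_s\{\kappa(s)x^{s^2}\}|\le Cx^{s^2}\log(e/x)\le C\eta^{L^2}\log(e/\eta).
\]
So we may take $\zeta=C\Delta\eta^{L^2}\log(e/\eta)=Cc_0k^{-1/2}$, and Lemma \ref{LemMix} applies again.
\end{proof}

\begin{remark}\label{RemThr}\rm
Decreasing $k$ enlarges the set of distortions. For $L\le1$, Theorem \ref{ThRate} therefore shows that uniformly consistent estimation of $\lambda$ is possible if and only if $k/(n^2\log n)^{1/3}\to\infty$.

For $L>1$ and $k=\lceil n^a\rceil$ with $0<a\le1$, it is possible if and only if $a\ge2L^2/(2L^2+1)$. Sufficiency follows from part (i). For smaller $a$, choose a fixed $\lambda_1\in(1,L)$ with $k\eta^{2\lambda_1^2}\to0$. Lemma \ref{LemMix} then applies to the densities (\ref{tail}) with shapes $L$ and $\lambda_1$, with $\zeta=C\eta^{\lambda_1^2}$.
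\end{remark}

\subsection{Consistency of the regression estimator}
We need the following assumptions.
\begin{itemize}
\item[\textbf{B1}] The observations are i.i.d. The covariate vector, the error and the censoring time are independent. The covariate vector is bounded and has a nonsingular covariance matrix.
\item[\textbf{B2}] The estimator $\tilde\gamma$ minimizes the criterion of Section \ref{SecReg}, to within $n^{-1/2}$, over a compact set of parameters that contains the true value $\gamma_0$.
\end{itemize}

\begin{theorem}\label{ThReg}
Assume A1, B1 and B2, and let $0<\varepsilon<1$. Then $n^{1/2}(\tilde\gamma-\gamma_0)=O_p(1)$, uniformly over the distortions with margin at least $\varepsilon n$.
\end{theorem}

\begin{proof}
Put $H_\gamma(t)=E[\bar xF_\theta(t-\beta^\top x)]$. As a function of $x$, $F_\theta(t-\beta^\top x)$ is an average of indicators of half-spaces. These form a Vapnik--Chervonenkis (VC) class, so
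\[
\sup_{\gamma,t}\|H_{n,\gamma}(t)-H_\gamma(t)\|=O_p(n^{-1/2}).
\]

Let $S$ be the marginal survival function of $y$ and $\bar G(s)=P(c_1\ge s)$. We have $Y/n=S\bar G+O_p(n^{-1/2})$ uniformly. With Lemma \ref{LemKM}, this gives $np(s)=1/\bar G(s)+O_p(n^{-1/2})$ uniformly on $\{s:Y(s)\ge\varepsilon n/16\}$. On that set $\bar G\ge\varepsilon/32$ with probability tending to one.

The functions $\delta\bar x1\{y^*\le t\}/\bar G(y^*)$ with $\bar G(t)\ge\varepsilon/32$ form a bounded VC class, and their means are $H_{\gamma_0}(t)$. Therefore $\hat H_i=H_{\gamma_0}(t_i)+O_p(n^{-1/2})$ uniformly over the central indices. The counting argument in the proof of Theorem \ref{ThTQ} now gives at least $\varepsilon n/6$ intact indices with
\begin{equation}\label{regfit}
\|H_{\tilde\gamma}(t_i)-H_{\gamma_0}(t_i)\|\le K_nn^{-1/2},
\end{equation}
where $K_n=O_p(1)$ does not depend on $T$.

Let $\mathcal H$ consist of the functions $(H_\gamma-H_{\gamma_0})/\|\gamma-\gamma_0\|$, for $\gamma\ne\gamma_0$ in the parameter set, together with the derivatives of $H_\gamma$ at $\gamma_0$ in unit directions. The map $\gamma\mapsto H_\gamma$ is continuously differentiable in the supremum norm, so $\mathcal H$ is compact. Its members are real analytic in $t$, because $f_\theta$ and $\nabla_\theta f_\theta$ are entire and $x$ is bounded.

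No member of $\mathcal H$ vanishes identically. Suppose that one does. The vector $\int t\,dH_\gamma(t)=E_\gamma(\bar xy)$ determines $\mathrm{Cov}(x)\beta$ linearly, so the $\beta$ component of the difference, or of the direction, is zero. The first coordinate then shows that $f_\theta-f_{\theta_0}$, or the directional derivative of $f_\theta$, has zero convolution with the law of $\beta_0^\top x$. The characteristic function of a bounded variable has isolated zeros, so this difference or derivative is itself zero. By Lemma \ref{LemThree}(ii) the $\lambda$ component is zero, and then so are the $\sigma$ and $\mu$ components. This is a contradiction.

Each $H\in\mathcal H$ thus has isolated zeros, so $P(\|H(y)\|\le2a_H)<\varepsilon/7$ for some $a_H>0$. Cover $\mathcal H$ by finitely many balls with centers $H$ and radii $a_H$, and let $a$ be the smallest radius. By the law of large numbers, with probability tending to one every $H\in\mathcal H$ satisfies $\|H(y_i)\|\le a$ for fewer than $\varepsilon n/6$ indices. Comparison with (\ref{regfit}) gives $\|\tilde\gamma-\gamma_0\|\le K_nn^{-1/2}/a$.
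\end{proof}

\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}\small
\item Aalen, O. O. and Hoem, J. M. (1978). Random time changes for multivariate counting processes. \emph{Scandinavian Actuarial Journal}, 81--101.
\item Adjieteh, M. and Brazauskas, V. (2024). Quantile least squares: a flexible approach for robust estimation and validation of location-scale families. arXiv:2402.07837.
\item Agostinelli, C., Locatelli, I., Marazzi, A. and Yohai, V. J. (2015). Robust estimators of accelerated failure time regression with generalized log-gamma errors. arXiv:1512.01473.
\item Agostinelli, C., Marazzi, A. and Yohai, V. J. (2014). Robust estimators of the generalized log-gamma distribution. \emph{Technometrics} 56, 92--101.
\item Andersen, P. K., Borgan, \O., Gill, R. D. and Keiding, N. (1993). \emph{Statistical Models Based on Counting Processes}. Springer.
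\item Berenguer-Rico, V., Johansen, S. and Nielsen, B. (2023). A model where the least trimmed squares estimator is maximum likelihood. \emph{Journal of the Royal Statistical Society B} 85, 886--912.
\item Bhattacharya, S., Kallitsis, M. and Stoev, S. (2019). Data-adaptive trimming of the Hill estimator and detection of outliers in the extremes of heavy-tailed data. \emph{Electronic Journal of Statistics} 13, 1872--1925.
\item Huber, P. J. (1964). Robust estimation of a location parameter. \emph{Annals of Mathematical Statistics} 35, 73--101.
\item Klooster, J. and Nielsen, B. (2025). On (in)consistency of M-estimators under contamination. arXiv:2502.09145.
\item Kotekal, S. and Gao, C. (2024). Optimal estimation of the null distribution in large-scale inference. arXiv:2401.06350.
\item Matheson, M., Mu\~noz, A. and Cox, C. (2017). Describing the flexibility of the generalized gamma and related distributions. \emph{Journal of Statistical Distributions and Applications} 4.
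\item Prentice, R. L. (1974). A log gamma model and its maximum likelihood estimation. \emph{Biometrika} 61, 539--544.
\item Rieder, H. (1994). \emph{Robust Asymptotic Statistics}. Springer.
\item Rousseeuw, P. J. (1984). Least median of squares regression. \emph{Journal of the American Statistical Association} 79, 871--880.
\item Rousseeuw, P. J. and Leroy, A. M. (1987). \emph{Robust Regression and Outlier Detection}. Wiley.
\item Stute, W. (1993). Consistent estimation under random censorship when covariables are present. \emph{Journal of Multivariate Analysis} 45, 89--103.
\item Tsybakov, A. B. (2009). \emph{Introduction to Nonparametric Estimation}. Springer.
\item van der Vaart, A. W. (1998). \emph{Asymptotic Statistics}. Cambridge University Press.
\item van Zwet, W. R. (1964). \emph{Convex Transformations of Random Variables}. Mathematisch Centrum, Amsterdam.
\item Yohai, V. J. and Zamar, R. H. (1988). High breakdown-point estimates of regression by means of the minimization of an efficient scale. \emph{Journal of the American Statistical Association} 83, 406--413.
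\end{list}

\end{document}
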